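# Minimax Regret for Recursive Stochastic Shortest Path with Adversarial Costs and Known Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of the stochastic shortest path problem with adversarial costs when an action may split a task into subtasks, that is, in branching or single-exit recursive Markov decision processes. Write $W=DT_\star K$, where $D$ is the diameter, $T_\star$ is the expected number of steps of the optimal policy, and $K$ is the number of episodes. Let $n$ be the number of state-action pairs. Without recursion, Chen, Luo and Wei (2021) obtained the rates $\sqrt W$ with full information and $\sqrt{nW}$ with bandit feedback, both in expectation and with high probability.

Recursion separates these settings. With full information, the rate is still $\sqrt W$ in expectation but becomes $W^{2/3}$ with high probability. With bandit feedback there are infinitely many rates. If a line of descent can contain $r$ different branching states, the minimax expected regret is $\tilde\Theta(n^{1-\alpha_r}W^{\alpha_r})$, where
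$$\alpha_r=\frac{2^{r+1}-1}{3\cdot 2^r-1}=\frac12,\ \frac35,\ \frac7{11},\ \frac{15}{23},\ \ldots\ \longrightarrow\ \frac23 .$$
These rates are attained in polynomial time. If a subtask may also return one bit, the bandit regret can be linear in $K$.

## 1 Introduction

We consider goal-oriented online learning in which the way to the goal may branch. In each of $K$ episodes the learner receives a task. She applies an action to it and pays a cost, and the task is replaced by a random collection of zero, one or two subtasks. The episode ends when no task remains. An adversary changes the costs between episodes, and the learner competes with the best fixed policy.

If no action creates two subtasks, this is the stochastic shortest path (SSP) problem. The general model is the branching Markov decision process of Pliska (1976), or the single-exit recursive MDP of Etessami and Yannakakis (2015). It describes task decomposition, recursive programs and tree search. Its configuration space is infinite, yet planning in it is still a small linear program.

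For SSP with known transition, Chen et al. (2021) showed that the diameter $D$ and the expected length $T_\star$ of the optimal policy govern the regret. The rate in $K$ is $\sqrt K$ for both types of feedback, in expectation and with high probability. Their argument relies on the fact that an episode can be abandoned at any time for an expected cost of at most $D$. Recursion removes this guarantee, because every pending subtask must be paid for.

We find the rates that replace theirs. The *rank* $r$ of an instance is the largest number of distinct branching states along a line of descent, so SSP has rank zero. Our results are as follows (see also Table 1).

- With full information, a single branching state raises the high-probability regret from $\sqrt W$ to $W^{2/3}$. The expected regret does not change (Theorems 5 and 6).
- With bandit feedback, each rank has its own exponent $\alpha_r$ (Theorems 10 and 11).
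- Suppose the optimal policy also needs at most $T_{\max}$ expected steps from every state. Then the regret eventually grows as $\sqrt K$, and the hierarchy moves to the exponent of $T_{\max}$: the bandit rate becomes $(nW\,T_{\max}^{1-2^{-r}})^{1/2}$. Our bounds match throughout the transition.
- If subtasks can return one bit, the bandit regret can be $\Omega(K)$ with $D=1$ and with $T_\star$ and $n$ polylogarithmic (Theorem 12).

| Rank | Full information, expected | Full information, high probability | Bandit, expected | Bandit, high probability |
|---|---|---|---|---|
| $0$ (Chen et al., 2021) | $\sqrt W$ | $\sqrt W$ | $\sqrt{nW}$ | $\sqrt{nW}$ |
| $r\ge1$ (**this work**) | $\sqrt W$ | $W^{2/3}$ | $n^{1-\alpha_r}W^{\alpha_r}$ | $W^{2/3}+n^{1-\alpha_r}W^{\alpha_r}$ |
| unrestricted (**this work**) | $\sqrt W$ | $W^{2/3}$ | $n^{1/3}W^{2/3}$ | $n^{1/3}W^{2/3}$ |

*Table 1: Minimax regret up to logarithmic factors, with $W=DT_\star K$ and $n=SA$. Every entry is capped at $DK$.*

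At rank zero, our algorithms execute only stationary deterministic policies. They also remove the requirement that $K$ exceed a polynomial in $T_{\max}$, which the high-probability and bandit results of Chen et al. impose.

**Techniques.** The exponents come from an inequality for multitype branching processes (Lemma 7). It bounds the probability of seeing a type from below, in terms of the expected number of its occurrences. It is uniform over offspring laws and has the sharp exponent at every rank.

Algorithmically, we separate regret minimization from variance control. Online Mirror Descent (OMD) runs on the ordinary occupancy polytope. Each iterate is then *rounded*, by solving a zero-sum game, to a mixture of policies that have light tails and observe their own costs often enough.

**Related work.** Adversarial SSP was introduced by Rosenberg and Mansour (2021). Later work treats unknown transitions (Chen and Luo, 2021), policy optimization (Chen et al., 2022) and sparse costs (Johnson et al., 2025). The finite-horizon problem with unknown transitions was recently settled by Li and Tsuchiya (2026) and Zhang (2026).

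For recursive models with fixed costs, Etessami et al. (2019) study planning and Hahn et al. (2022) study the convergence of Q-learning. Du and Chen (2022) give regret bounds for a stochastic finite-horizon branching model. Rahmanian and Warmuth (2017) allow adversarial costs in deterministic acyclic recursions with full information. We know of no earlier regret bounds for adversarial costs with unbounded recursion. Finite partial monitoring has only four possible rates (Bartók et al., 2014), while Lattimore (2022) constructs infinite games with any exponent in $[1/2,1]$.

Several of our tools are borrowed:

- The skewed occupancy measure and the long loop with a rarely active cost are from Chen et al. (2021).
- Rounding through a planning oracle follows Carr and Vempala (2002) and Kakade et al. (2009). Adding a small constant to all costs is a standard device in SSP.
- Our estimator uses implicit exploration (Neu, 2015). Our bonus follows Zimmert and Lattimore (2022) and plays the role of the increasing learning rates of Lee et al. (2020).
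- Iterated square roots in cascades of critical branching processes are classical (Foster and Ney, 1976).

## 2 Preliminaries

An instance has a finite set $\mathcal S$ of states (task types), an initial state $s_0$, and a set $\Gamma$ of $n=SA$ state-action pairs. Each pair has a known law on collections of at most two tasks. We write $M(s'|s,a)$ for the expected number of tasks of type $s'$ that $(s,a)$ creates.

Before episode $k$, the adversary picks $c_k\in[0,1]^\Gamma$, knowing the earlier episodes. Starting from one task of type $s_0$, the learner repeatedly takes a pending task $s$, chooses an action $a$, and pays $c_k(s,a)$. The task is replaced by an independent draw from the law of $(s,a)$. Our upper bounds hold for any processing order, and Theorems 6 and 11 let the learner choose the order. After the episode she sees all of $c_k$ (*full information*) or its values on the pairs she used (*bandit feedback*).

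**Proper policies and rank.** A policy $\pi$ assigns an action to each state. Let $T^\pi(s)$ and $J_c^\pi(s)$ be the expected size and cost of the tree of tasks that it grows from $s$, and let $M_\pi$ be its mean matrix. We call $\pi$ *proper* if $T^\pi$ is finite everywhere, and assume that a proper policy exists. The following fact is standard (see Etessami et al., 2019).

**Lemma 1.** *For strictly positive costs $c$, linear programming finds a proper policy whose value $J$ satisfies $J(s)=\min_a\{c(s,a)+\sum_{s'}M(s'|s,a)J(s')\}$. For any $c\ge0$, some proper policy minimizes $J_c^\pi(s)$ over proper policies at all states simultaneously.*

Unit costs give the *fast policy* $\pi^f$ and the *diameter* $D=\max_sT^{\pi^f}(s)$.

Draw an edge $s\to s'$ if some action at $s$ can create $s'$. A state is *branching* if one of its actions can create two tasks. The *rank* $r$ is the largest number of distinct branching states on a directed walk. We set
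$$\gamma=1-2^{-r},\qquad \chi=\min\{r,1\}.$$

**Learning objective.** Let $\pi^\star$ be the policy given by Lemma 1 for $\bar c=\frac1K\sum_kc_k$. The regret $R_K$ is the learner's total cost minus $\sum_kJ^{\pi^\star}_{c_k}(s_0)$. Comparison with $\pi^f$ gives $J_{\bar c}^{\pi^\star}\le D$ at every state.

The learner knows bounds $T\ge T_\star=T^{\pi^\star}(s_0)$ and $\bar T\ge T_{\max}=\max_sT^{\pi^\star}(s)$, where $\bar T=\infty$ is allowed. We assume $\bar T\ge T\ge D$ and $K\ge D$, and from now on write $W=DTK$. All our rates have the form
$$\mathcal R_g(m)=\min\Big\{DK,\ \ m^{\frac1{2+g}}\,W^{\frac{1+g}{2+g}},\ \ \sqr$$

Written out in full, with its third term, this is
$$\mathcal R_g(m)=\min\Big\{DK,\ \ m^{\frac1{2+g}}\,W^{\frac{1+g}{2+g}},\ \ \sqrt{mW\bar T^{\,g}}\Big\}.$$
Note that $\alpha_r=(1+\gamma)/(2+\gamma)$.

**Occupancy measure.** The initial task has generation one. Let $q_\pi(e,h)$ be the expected number of uses of $e\in\Gamma$ in generation $h$, and let $q_\pi(e)=\sum_hq_\pi(e,h)$. Then $J_c^\pi(s_0)=\langle q_\pi,c\rangle$, and $q_{\pi^\star}$ belongs to
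$$\Delta(T)=\Big\{y\ge0:\ \|y\|_1\le T,\ \ \sum_ay(s,a)-\sum_{e}M(s|e)y(e)=\mathbb I\{s=s_0\}\ \text{ for all } s\Big\}.$$
We write $x_\pi(e)$ for the probability that $\pi$ uses $e$ at least once.

**Other notations.** The set $\Pi_H$ consists of the policies with $\max_sT^\pi(s)\le H$. For a confidence level $\delta\le1/3$, put $h_0=\lceil H\ln(HK/\delta)\rceil$. For a distribution $p$ on policies, a subscript $p$ denotes the average, as in $x_p=\mathbb E_{\pi\sim p}x_\pi$. We write $\mathbb E_k$ for expectation given the history before episode $k$. The notation $\tilde O$ hides powers of $\ln(nW/\delta)$.

## 3 Minimax Regret with Full Information

For expected regret, the analysis of Chen et al. (2021) carries over to $\Delta(T)$. The difficulty lies in the realized cost. A nearly critical tree of mean size $H$ has size about $H^2$ with probability about $1/H$. We therefore want to use only policies in $\Pi_H$, but a point of $\Delta(T)$ need not be a mixture of such policies.

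### 3.1 Upper bounds

We charge each policy for its risk through a vector that is linear in the costs.

**Definition 2.** A family $(\phi_\pi)_{\pi\in\Pi_H}$ with $0\le\phi_\pi\le4q_\pi$ has *surcharge* $\kappa$ if
$$\langle\phi_\pi,c\rangle\le\langle q_\pi,c\rangle+\kappa\,T^\pi(s_0)$$
for every $\pi\in\Pi_H$ and $c\in[0,1]^\Gamma$ with $\max_sJ_c^\pi(s)\le2D$. A distribution $p$ on $\Pi_H$ is an *$\varepsilon$-cover* of $y$ if $\|(\phi_p-y)^+\|_1\le\varepsilon$.

**First idea: a charge for heavy tails.** For $0\le\zeta\le1/(4h_0)$, define the skewed occupancy measure
$$w_\pi(e)=\sum_{h\le h_0}(1+2\zeta h)\,q_\pi(e,h)\ \le\ 2q_\pi(e).$$

**Lemma 3.** *The family $(w_\pi)$ has surcharge $4\zeta D$. Suppose the policy of episode $k$ is drawn from a distribution $p_k$ on $\Pi_H$. Then the expected total cost is at most $\mathbb E\sum_k\langle w_{p_k},c_k\rangle+1$. If $\zeta>0$, then with probability at least $1-2\delta$ the total cost is at most*
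$$\sum_k\langle w_{p_k},c_k\rangle+\frac{4H^\chi\ln(1/\delta)}{\zeta}.$$

**Second idea: rounding.** Fix a cost function and add $2D/H$ to every entry. The resulting optimal policy lies in $\Pi_H$, and the added cost pays its surcharge. Since this works for each cost function, the minimax theorem gives one mixture that works for all of them.

**Lemma 4.** *Let $(\phi_\pi)$ have surcharge $\kappa\le2D/H$. Define $\Omega$ and $\varepsilon$ as follows.*

1. *If $2T\le H<\bar T$, let $\Omega=\Delta(T)$ and $\varepsilon=3DT/H$.*
2. *If $H=\bar T$, let $\Omega=\operatorname{conv}\{\phi_\pi:\pi\in\Pi_H,\ T^\pi(s_0)\le T\}$ and $\varepsilon=0$.*

*Every $y\in\Omega$ satisfies $\|y\|_1\le4T$ and has an $\varepsilon$-cover. In the first case, the cover can be found with $O(nH^4)$ calls to the planner of Lemma 1. Moreover, some $y^\star\in\Omega$ satisfies*
$$\sum_k\langle y^\star,c_k\rangle\le\min\Big\{4DK,\ \sum_kJ_{c_k}^{\pi^\star}(s_0)+\kappa TK\Big\}.$$

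> **Algorithm 1: OMD with rounding**
>
> **Define:** $\phi_\pi=w_\pi$, the pair $(\Omega,\varepsilon)$ of Lemma 4, $\eta=\sqrt{T/(DK)}$, and $\psi(y)=\frac1\eta\sum_ey(e)\ln y(e)$, with Bregman divergence $D_\psi$.
>
> **Initialize:** $y_1=\arg\min_\Omega\psi$.
>
> **For** $k=1,\dots,K$:
> 1. Find an $\varepsilon$-cover $p_k$ of $y_k$, and execute a policy drawn from $p_k$.
> 2. Set $y_{k+1}=\arg\min_{y\in\Omega}\langle y,c_k\rangle+D_\psi(y,y_k)$.

Rounding costs $O(W/H)$ in total, and the deviation term is $\tilde O(H^{1+\chi})$. Balancing them gives the next theorem. Here and in Section 4, the learner simply runs $\pi^f$ when the target rate is of order $DK$.

**Theorem 5.** *With full information, Algorithm 1 can be tuned to ensure $\mathbb E[R_K]=\tilde O(\mathcal R_0(1))$. It can also be tuned to ensure $R_K=\tilde O(\mathcal R_\chi(1))$ with probability at least $1-2\delta$.*

### 3.2 Lower bound

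The expected rate is already necessary at rank zero (Chen et al., 2021). For the high-probability rate, we offer the learner one nearly critical state. If she prunes its large trees, she loses in expectation. If she lets them grow, she is exposed to their variance.

**Theorem 6.** *There are absolute constants $c_0,L_0>0$ with the following property. Let $L\ge T\ge D\ge1$, $L\ge L_0$ and $L^3\le c_0W$. There is a three-state instance of rank one with diameter at most $D+1$, $T_\star\le T+1$ and $T_{\max}\le L+1$, on which an oblivious adversary forces $R_K\ge c_0\sqrt{WL}$ with probability at least $c_0$ against every full-information learner.*

Taking $L=\min\{\bar T,(c_0W)^{1/3}\}$ gives $\Omega(\mathcal R_1(1))$ once $T$ and $K/D$ exceed a constant. If $T^2>c_0DK$, first decrease $T$ to $\sqrt{c_0DK}$, which gives $\Omega(DK)$.

## 4 Minimax Regret with Bandit Feedback

A pair reveals its cost once per episode, however often it is used. The natural estimate of its contribution therefore has second moment $c(e)^2q_\pi(e)^2/x_\pi(e)$. Under recursion, the uses of a pair may arrive in rare bursts, which makes $x_\pi(e)$ small. The next lemma bounds how rare these bursts can be.

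**Lemma 7.** *Let $\pi\in\Pi_H$ and $e=(t,\pi(t))$. Let $U$ be the largest expected number of uses of $e$ over all initial states. Then*
$$\sum_{h\le h_0}q_\pi(e,h)\le\Lambda\,U\,x_\pi(e),\qquad\text{where }\ \Lambda=\min\{2h_0,\ 4^r(rH)^\gamma\}$$
*and $\Lambda=1$ for $r=0$. Uniformly in $r$, we have $\Lambda=\tilde O(H^\gamma)$.*

The second moment method gives only the bound $2h_0$. The rank-dependent bound instead finds a gap among the normalized visit probabilities of the branching states, and shows that no state can lie below the gap.

**A charge for rare observations.** For $0<\lambda\le1/(16\Lambda H)$, define
$$\phi_\pi(e)=\frac{w_\pi(e)}{1-\lambda w_\pi(e)/x_\pi(e)},\tag{1}$$
with $\phi_\pi(e)=0$ when $w_\pi(e)=0$. This inflation offsets the downward bias of the estimator below.

**Lemma 8.** *The family (1) has surcharge $(4\zeta+16\lambda\Lambda)D\le2D/H$. If $p$ is an $\varepsilon$-cover of $y>0$, then every $c\in[0,1]^\Gamma$ satisfies*
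$$\langle w_p,c\rangle\le\varepsilon+\sum_ec(e)\,\frac{y(e)x_p(e)}{x_p(e)+\lambda y(e)}.$$

> **Algorithm 2: Log-barrier OMD with rounding**
>
> **Define:** $\phi_\pi$ by (1), the pair $(\Omega,\varepsilon)$ of Lemma 4, and $\Omega'=\Omega+\frac1{nK}\mathbf 1$.
>
> **Parameters:** $\iota=\ln(10n^2TK/\delta)$, $\eta=\lambda/(8\iota)$, and $\psi(y)=-\frac1\eta\sum_e\ln y(e)$.
>
> **Initialize:** $y_1=\arg\min_{\Omega'}\psi$ and $\rho_0=0$.
>
> **For** $k=1,\dots,K$:
> 1. Find an $\varepsilon$-cover $p_k$ of $y_k-\frac1{nK}\mathbf 1$, and execute a policy drawn from $p_k$.
> 2. With $I_k(e)$ indicating that $e$ was used, set $\hat c_k(e)=\dfrac{c_k(e)I_k(e)}{x_{p_k}(e)+\lambda y_k(e)/2}$.
> 3. Set $\rho_k(e)=\max\{\rho_{k-1}(e),1/y_k(e)\}$ and $b_k=(\rho_k-\rho_{k-1})/(2\eta)$.
> 4. Set $y_{k+1}=\arg\min_{y\in\Omega'}\langle y,\hat c_k-b_k\rangle+D_\psi(y,y_k)$.

**Lemma 9.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
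$$\sum_k\langle w_{p_k},c_k\rangle\le\min_{y\in\Omega}\sum_k\langle y,c_k\rangle+K\varepsilon+\frac{24n\iota^2}{\lambda}+1 .$$

For the largest admissible $\lambda$, the overhead is $\tilde O(W/H+nH^{1+\gamma})$. Balancing these two terms produces the exponent $\alpha_r$.

**Theorem 10.** *With bandit feedback, Algorithm 2 can be tuned to ensure $\mathbb E[R_K]=\tilde O(\mathcal R_\gamma(n))$. It can also be tuned to ensure $R_K=\tilde O(\mathcal R_\chi(1)+\mathcal R_\gamma(n))$ with probability at least $1-3\delta$. Both bounds hold against adaptive adversaries.*

When $\bar T=\infty$, both algorithms run in time polynomial in $n$, $W$ and $\ln(1/\delta)$. They solve convex programs over $\Delta(T)$ and call the planner. The probabilities $x_\pi$ are obtained by recursion over generations, with error at most $He^{-h/H}$ after $h$ generations. As usual, we disregard numerical precision. We do not claim efficiency for the second decision set of Lemma 4.

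**Lower bound.** We hide each arm of a bandit problem behind $r$ nearly critical states. Each such state preserves the expected number of tasks that pass through it. It reduces their chance of getting through from $x$ to about $\sqrt{x/L}$.

**Theorem 11.** *Let $r\ge0$, $N\ge2$ and $L\ge T\ge D\ge1$. There is an instance of rank at most $r$ with $O((r+1)N)$ state-action pairs, diameter at most $D$, $T_\star\le(r+2)T$ and $T_{\max}\le(r+2)L$, on which an oblivious adversary forces every bandit learner to have*
$$\mathbb E[R_K]=\Omega\Big(\min\big\{W/L,\ \sqrt{NWL^\gamma}\big\}\Big).$$

The choice $L=\min\{\bar T,\max\{T,(W/N)^{1/(2+\gamma)}\}\}$ gives $\Omega(\mathcal R_\gamma(N))$. All ranks above $\log_2\log_2W$ have the same rate up to constants, so the factors $r+2$ are at most logarithmic. Hence $\mathcal R_\gamma(n)$ is tight whenever $n$ and $T/D$ exceed a constant multiple of $r+1$. As in Chen et al. (2021), the average number of actions in the construction is constant.

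In this instance, the total cost of any learner has second moment polynomial in $W$. By the Cauchy–Schwarz inequality, the lower bound therefore also applies to guarantees with failure probability $W^{-C}$, for a large constant $C$. Together with Theorem 6, this matches the high-probability bound of Theorem 10.

**Subtasks that return a value.** Suppose now that tasks lie on a stack and that a finishing task passes one bit to the task beneath it. A state consists of the top task and this bit. The diameter is the largest, over states, of the least expected time needed to remove the top task and its descendants.

**Theorem 12.** *For every $K\ge2$ there is such an instance with $D=1$, $T_\star=O(\log^2K)$ and $n=O(\log K)$, on which every bandit learner has expected regret at least $3K/16$ for some fixed cost function.*

## 5 Conclusion

We have determined the minimax regret of single-exit recursive SSP with adversarial costs and known transition. The square-root rate survives recursion for expected regret with full information. In the other settings the rate depends on the recursive structure, and with bandit feedback it depends on the exact rank.

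Two questions remain. First, can the rates that use a finite $\bar T$ be attained in polynomial time? Second, what are the minimax rates when the offspring laws are unknown? Our lower bounds still apply there, but our rounding step uses the laws.

## Appendix A. Omitted details for Sections 2 and 3

### A.1 Proof of Lemma 1

Let $c>0$ and run policy iteration from a proper policy. If $\pi'$ is greedy for $J^\pi$, then $J^\pi\ge c_{\pi'}+M_{\pi'}J^\pi$. Iterating gives $J^{\pi'}\le J^\pi$, so $\pi'$ is proper because $c>0$. There are finitely many policies, so the process ends at a solution $J$ of the stated equation.

Suppose $J'(s)\le c(s,a)+\sum_{s'}M(s'|s,a)J'(s')$ for all $(s,a)$. Then $J'\le J^\pi$ for every proper $\pi$, since $M_\pi^h\to0$. Thus $J$ is optimal at every state. It is also the largest solution of these linear inequalities, so a linear program finds it.

For $c\ge0$, apply this to $c+\theta\mathbf1$ and take a policy that is optimal along a sequence $\theta\downarrow0$. ∎

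### A.2 Proof of Lemma 3

A task of generation $h$ lies in the subtrees of exactly $h$ tasks, counting itself. Hence
$$\sum_hh\,\langle q_\pi(\cdot,h),c\rangle=\sum_sq_\pi(s,\pi(s))\,J_c^\pi(s).$$
This is at most $2DT^\pi(s_0)$ when $J_c^\pi\le2D$, which gives the surcharge.

Next, $M_\pi T^\pi=T^\pi-\mathbf1\le(1-1/H)T^\pi$. The expected number of tasks beyond generation $h_0$ is therefore
$$(M_\pi^{h_0}T^\pi)(s_0)\le He^{-h_0/H}\le\delta/K.$$
This proves the claim in expectation. It also shows that, with probability at least $1-\delta$, no episode has such a task.

Put $\mu=\zeta/(4H^\chi)$. Let $1+z_h(s)$ be the expectation of $e^{\mu X}$, where $X$ is the cost of the first $h$ generations grown from $s$. We claim that, for any $\zeta\le1/(2H)$ and all $h$,
$$z_h\le2\mu T^\pi,\qquad z_{h+1}\le(1+\zeta)(\mu c_\pi+M_\pi z_h).\tag{2}$$

The first inequality holds for $z_0=0$. Assume it holds for $h$. If a task has two children with values $z$ and $z'$, then $zz'\le\mu H(z+z')$. Such products do not occur when $\chi=0$. Thus
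$$z_{h+1}\le(e^{\mu c_\pi}-1)+e^\mu(1+\chi\mu H)M_\pi z_h\le e^{\zeta/2}(\mu c_\pi+M_\pi z_h),$$
which gives the second inequality. It follows that $z_{h+1}\le(1+\zeta)\mu(2T^\pi-\mathbf1)\le2\mu T^\pi$, completing the induction.

Unroll (2) and use $(1+\zeta)^h\le1+2\zeta h$ for $h\le h_0$. We get $z_{h_0}(s_0)\le\mu\langle w_\pi,c\rangle$. So the cost $X_k$ of the first $h_0$ generations of episode $k$ satisfies
$$\mathbb E_ke^{\mu X_k}\le e^{\mu\langle w_{p_k},c_k\rangle}.$$
Lemma 13 finishes the proof. ∎

### A.3 Proof of Lemma 4

In the second case, each point of $\Omega$ equals some $\phi_p$, and $p$ is a $0$-cover of it. Take $y^\star=\phi_{\pi^\star}$ and apply Definition 2 to $\bar c$.

In the first case, take $y^\star=q_{\pi^\star}$. It remains to cover a given $y\in\Delta(T)$. Put $\theta=2D/H\le1$. For $c\in[0,1]^\Gamma$, let $\pi=\pi(c)$ be the policy of Lemma 1 for $c+\theta\mathbf1$, and let $J$ be its value. Comparison with $\pi^f$ gives
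$$J=J_c^\pi+\theta T^\pi\le(1+\theta)D\le2D.$$
Hence $\pi\in\Pi_H$ and $J_c^\pi\le2D$.

Multiply the Bellman inequality of each pair by $y(s,a)$ and sum. The flow constraints give $J(s_0)\le\langle y,c+\theta\mathbf1\rangle$. Since $\kappa\le\theta$,
$$\langle\phi_{\pi(c)},c\rangle\le J(s_0)\le\langle y,c\rangle+\theta T.\tag{3}$$

Run projected online gradient ascent on $[0,1]^\Gamma$ for $m=\lceil25nH^4\rceil$ steps, using the gradient $\phi_{\pi(c^i)}-y$ at the iterate $c^i$. These gradients have norm at most $5H$, so the regret of this run is at most $5H\sqrt{nm}$. Let $p$ be uniform on $\pi(c^1),\dots,\pi(c^m)$. By (3),
$$\|(\phi_p-y)^+\|_1=\max_{c\in[0,1]^\Gamma}\langle\phi_p-y,c\rangle\le\theta T+5H\sqrt{n/m}\le\frac{3DT}H.\qquad∎$$

### A.4 Proof of Theorem 5

Let $\chi'=\chi$ for the high-probability bound and $\chi'=0$ for the expected bound. Set
$$H=\min\{W^{1/(2+\chi')},\ \bar T\},\qquad B=\sqrt{WH^{\chi'}}.$$
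Take $\zeta=\min\{1/(4h_0),\sqrt{H^\chi/W}\}$ for the high-probability bound and $\zeta=0$ otherwise. Then $\min\{DK,B\}=\mathcal R_{\chi'}(1)$, and
$$H^{1+\chi'}\le B,\qquad \zeta W\le B,\qquad W/H\le B\ \text{ if }H<\bar T.\tag{4}$$

If $B\ge DK/2$, run $\pi^f$. Its expected cost is at most $DK$. Apply the first inequality of (2) with $H=D$ and $\zeta=1/(2D)$, and then Lemma 13. With probability at least $1-\delta$, the cost is at most $2DK+8D^2\ln(1/\delta)$. This is $\tilde O(DK)$ because $K\ge D$.

Otherwise $\eta\le1/2$, and (4) gives $H>2T$ whenever $H<\bar T$. So Lemma 4 applies, with $K\varepsilon\le3B$. By Lemma 14(a),
$$\sum_k\langle y_k-y^\star,c_k\rangle\le\tilde O(T/\eta)+8\eta DK=\tilde O(\sqrt W).$$
The covers satisfy $\langle w_{p_k},c_k\rangle\le\langle y_k,c_k\rangle+\varepsilon$. Therefore
$$\sum_k\langle w_{p_k},c_k\rangle-\sum_kJ^{\pi^\star}_{c_k}(s_0)\le K\varepsilon+4\zeta W+\tilde O(\sqrt W)=\tilde O(B).$$
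Now apply Lemma 3. In the high-probability case, $H^\chi/\zeta\le4h_0H^\chi+B=\tilde O(B)$ by (4). ∎

### A.5 Proof of Theorem 6

Theorems 6 and 11 both use an action *quit*. It costs one and finishes the task with probability $1/D$. Otherwise it moves the task to a state $f$, whose only action is *quit*. Abandoning a task therefore costs $D$ in expectation.

Put $p=T/L$ and $\nu=D/(2L)$. The states are $s_0$, $z$ and $f$.

- The only action at $s_0$ is free. It creates one task $z$ with probability $p$, and none otherwise.
- State $z$ has the actions *quit* and *work*. Working creates two copies of $z$ with probability $(1-1/L)/2$, and none otherwise.
- The cost of working in episode $k$ is an independent $\mathrm{Bernoulli}(\nu)$ variable $\xi_k$.

Always working grows a tree of mean size $L$ from $z$, so the parameters are as stated.

In episode $k$, let $\tau_k$ count the work steps, $G_k$ the quit steps, and $Q_k$ the abandoned tasks of type $z$. Given the past, these are independent of $\xi_k$. Comparison with always working gives
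$$R_K\ge\sum_kX_k,\qquad X_k=\xi_k(\tau_k-T)+G_k.$$

**Mean.** Complete each abandoned task with an independent tree in which every task is worked. The resulting number $\tau_k^\circ\ge\tau_k$ of work steps has the same law as under always working. Hence $\mathbb E_k\tau_k=T-L\,\mathbb E_kQ_k$. Since $\mathbb E_kG_k=D\,\mathbb E_kQ_k$,
$$\mathbb E_kX_k=\tfrac D2\,\mathbb E_kQ_k\ge0.$$

**Upper bounds on moments.** Let $Z$ be the number of pending tasks at any time after the first step. A work step multiplies $(1+1/L)^Z$ by $1-1/(2L^2)$ in expectation. A quit step multiplies it by $1-1/(D(L+1))$ in expectation. Stopping the corresponding nonnegative supermartingale gives
$$\mathbb E_k\exp\Big(\frac{\tau_k}{2L^2}+\frac{G_k}{2DL}\Big)\le1+\frac pL.$$
For $j\in\{2,4\}$, it follows that $\mathbb E_k\tau_k^j=O(pL^{2j-1})$ and $\mathbb E_kG_k^j=O(pD^jL^{j-1})$. Thus $\mathbb E_kX_k^j=O(pDL^{2j-2})$.

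Put $V=\sum_k(X_k-\mathbb E_kX_k)$ and $\sigma^2=pDL^2K=WL$. Since $L^4\le\sigma^2$, Lemma 15 gives
$$\mathbb EV^2=O(\sigma^2),\qquad\mathbb EV^4=O(\sigma^4).\tag{5}$$

**Lower bound on the variance.** Under always working, $Z$ is dominated by a simple symmetric random walk started at one. Hence $\Pr(\tau_k^\circ>t)=O(p/\sqrt t)$. Choose an absolute constant $a>0$ so that $m=aL^2$ satisfies $\mathbb E\min\{\tau_k^\circ,m\}\le T/2$. Then
$$\mathbb E_k(\tau_k-m)^+\ge L\,(p/2-\mathbb E_kQ_k).$$
For $L\ge L_0=2/a$ we have $T\le m/2$, so $(\tau_k-T)^2\ge\frac m2(\tau_k-m)^+$. Conditioning on the trajectory gives
$$\operatorname{Var}_kX_k\ge\nu(1-\nu)\,\mathbb E_k(\tau_k-T)^2\ge\frac a8DL^2\,(p/2-\mathbb E_kQ_k).\tag{6}$$

**Conclusion.** Suppose first that $\sum_k\mathbb E_kQ_k\ge pK/4$ with probability at least $1/2$. On this event, $R_K\ge pDK/8+V$. We have $\sigma\le\sqrt{c_0}\,pDK$. For small $c_0$, Chebyshev's inequality therefore gives $R_K\ge pDK/16\ge\sigma$ with probability at least $1/4$.

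Otherwise, (6) gives $\mathbb EV^2\ge a\sigma^2/64$. Since $\mathbb EV=0$, Hölder's inequality and (5) give
$$2\,\mathbb EV^+=\mathbb E|V|\ge(\mathbb EV^2)^{3/2}(\mathbb EV^4)^{-1/2}=\Omega(\sigma).$$
By the Paley–Zygmund inequality applied to $V^+$, we have $R_K\ge V=\Omega(\sigma)$ with probability $\Omega(1)$. ∎

## Appendix B. Omitted details for Section 4

### B.1 Proof of Lemma 7

**The bound $2h_0$.** Let $N$ count the tasks of type $t$ in the first $h_0$ generations. Condition on a given position of generation $h$ holding such a task, and on the offspring of its strict ancestors. Its own subtree contains at most $U$ tasks of type $t$ in expectation. Each strict ancestor, together with the subtree of its other child, contributes at most $1+U\le2U$. Thus $\mathbb EN^2\le2h_0U\,\mathbb EN$, and
$$x_\pi(e)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{\mathbb EN}{2h_0U}.$$

**The bound $4^r(rH)^\gamma$.** Consider the tree grown from $s$. Let $x(s)$ be the probability that it contains type $t$, and let $U\,u(s)$ be its expected number of tasks of type $t$. Then $0\le u\le1$ and $x(t)=1\ge u(t)$. Define
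$$a_j=4^{-j}(rH)^{-(1-2^{-j})},\qquad a_0=1.$$
For $1\le j\le r$, these numbers satisfy
$$a_j\le a_{j-1}/4,\qquad rH\,a_j^2\le a_{j-1}/4.\tag{7}$$
It suffices to prove that $x\ge a_ru$.

*Step 1: remove the non-branching states.* Let $\mathcal B$ be the set of branching states other than $t$. A task outside $\mathcal B\cup\{t\}$ evolves along a single line until it finishes or enters $\mathcal B\cup\{t\}$. Its values of $x$ and $u$ are therefore the same nonnegative combination of the values on $\mathcal B\cup\{t\}$. So it is enough to treat $\mathcal B$. This already settles $r=0$.

For $s\in\mathcal B$, advance each child along its line in this way, and call the results $Y$ and $Y'$. A missing or finished child has $x=u=0$. Then
$$x(s)=\mathbb E\big[x(Y)+x(Y')-x(Y)x(Y')\big],\qquad u(s)=\mathbb E\big[u(Y)+u(Y')\big].\tag{8}$$

*Step 2: find a gap.* Let $r(s)$ be the largest number of distinct branching states on a walk from $s$. We prove $x(s)\ge a_{r(s)}u(s)$ on $\mathcal B$ by induction on $r(s)$.

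Let $C$ be the strongly connected component of $s$. Suppose it contains $m$ branching states, and put $j_0=r(s)-m$. A branching state outside $C$ that is reachable from $C$ has $r(\cdot)\le j_0$, so it satisfies $x\ge a_{j_0}u$. The state $t$ satisfies this too.

Assume for contradiction that $x(s)<a_{j_0+m}u(s)$. Consider the $m$ intervals $[a_j,a_{j-1})$ with $j_0<j\le j_0+m$. At most $m-1$ states of $C\cap\mathcal B$ have a ratio $x/u$ in one of them. Fix a $j$ whose interval contains no such ratio, and let
$$\mathcal L=\{s'\in C\cap\mathcal B:\ x(s')<a_ju(s')\}.$$
Then $s\in\mathcal L$ and $|\mathcal L|\le r$. Every advanced child of a state in $\mathcal L$ either belongs to $\mathcal L$ or satisfies $x\ge a_{j-1}u$.

*Step 3: no state lies below the gap.* We bound the product in (8) for a parent in $\mathcal L$.

- If both children are in $\mathcal L$, then $x(Y)x(Y')\le a_j^2(u(Y)+u(Y'))$.
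- If only $Y$ is in $\mathcal L$, then $x(Y)x(Y')\le x(Y')/2$, because $a_j\le1/2$. The case of $Y'$ is symmetric.
- If neither is in $\mathcal L$, then $x(Y)x(Y')\le(x(Y)+x(Y'))/2$.

Let $M_{\rm in}$ and $M_{\rm out}$ be the mean matrices of the advanced children inside and outside $\mathcal L$. On $\mathcal L$, we obtain
$$x\ge M_{\rm in}x+\tfrac12a_{j-1}M_{\rm out}u-a_j^2u,\qquad u=M_{\rm in}u+M_{\rm out}u.$$
The matrix $G=\sum_{i\ge0}M_{\rm in}^i$ is finite because $\pi$ is proper. Hence
$$x\ge\tfrac12a_{j-1}u-a_j^2\,Gu\quad\text{on }\mathcal L.$$

Split each line of descent at its first visit to $s'$. This gives $G(s,s')=F(s,s')G(s',s')$, where $F(s,s')$ is the expected number of such first visits within $\mathcal L$, and $F(s,s)=1$. The first visits have disjoint subtrees, so $F(s,s')u(s')\le u(s)$. Also $G(s',s')\le T^\pi(s')\le H$. Summing over $s'\in\mathcal L$ gives $(Gu)(s)\le rH\,u(s)$.

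By (7), we conclude that $x(s)\ge\frac14a_{j-1}u(s)\ge a_ju(s)$. This contradicts $s\in\mathcal L$.

**The size of $\Lambda$.** If $2^r\le\log_2H$, then $4^rr\le\log_2^3H$. Otherwise $H^\gamma\ge H/2$, so $2h_0=\tilde O(H^\gamma)$. ∎

### B.2 Proof of Lemma 8

Fix a pair $e$ with $w_\pi(e)>0$, and drop it from the notation. Lemma 7 gives $w_\pi/x_\pi\le2\Lambda U$. Since $U\le H$, we have $\lambda w_\pi/x_\pi\le1/8$. Hence $\phi_\pi\le4q_\pi$ and
$$\phi_\pi\le w_\pi(1+2\lambda w_\pi/x_\pi)\le w_\pi+8\lambda\Lambda Uq_\pi.$$
If $J_c^\pi\le2D$ everywhere, then $Uc(e)\le2D$. Multiplying by $c(e)$, summing over $e$ and using Lemma 3 gives the surcharge.

The function $f(y,x)=yx/(x+\lambda y)$, with $f(0,0)=0$, is jointly concave on the nonnegative quadrant. It is nondecreasing and $1$-Lipschitz in $y$. By (1), $f(\phi_\pi,x_\pi)=w_\pi$. Therefore, in each coordinate,
$$w_p\le f(\phi_p,x_p)\le f(y,x_p)+(\phi_p-y)^+.$$
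Multiply by $c(e)$ and sum over $e$. ∎

### B.3 Proof of Lemma 9

On $\Omega'$, each coordinate varies within a ratio of at most $R=5nTK$. Note that $\iota\ge1+\ln R$. Put $Y_k(e)=y_k(e)\hat c_k(e)\le2/\lambda$.

**Mirror descent.** The bonus is nonzero only when $\rho_k(e)=1/y_k(e)$. So
$$\eta\,y_k(e)b_k(e)=\tfrac12\Big(1-\frac{\rho_{k-1}(e)}{\rho_k(e)}\Big)\le\tfrac12,\qquad\sum_ky_k(e)b_k(e)\le\frac{1+\ln R}{2\eta}.$$
Apply Lemma 14(b), using $(\hat c_k-b_k)^2\le\hat c_k^2+b_k^2$. For every $y\in\Omega'$,
$$\sum_{k,e}\big(Y_k(e)-\eta Y_k(e)^2\big)\le\sum_k\langle y,\hat c_k\rangle-\frac{\langle y,\rho_K\rangle}{2\eta}+\frac{2n\iota}\eta.\tag{9}$$

**The learner's side.** For $z\in[0,1]$ we have $e^{-z+z^2}\le1-z+2z^2$. Take $z=\eta Y_k(e)$ and apply Lemma 13. For each $e$, with probability at least $1-e^{-\iota}$,
$$\sum_k(Y_k-\eta Y_k^2)\ge\sum_k\big(\mathbb E_kY_k-2\eta\,\mathbb E_kY_k^2\big)-\frac\iota\eta.$$
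Abbreviate $x=x_{p_k}(e)$, $y=y_k(e)$ and $c=c_k(e)$. Since $2\eta\le\lambda/4$,
$$\mathbb E_kY_k-2\eta\,\mathbb E_kY_k^2\ge c\,\frac{yx\,(x+\lambda y/4)}{(x+\lambda y/2)^2}\ge c\,\frac{yx}{x+\lambda y}.$$
The distribution $p_k$ is also an $\varepsilon$-cover of $y_k$. By Lemma 8, the left side of (9) is at least $\sum_k\langle w_{p_k},c_k\rangle-K\varepsilon-n\iota/\eta$.

**The comparator's side.** Fix $e$ and a power of two $\varrho$, and put $g=\lambda/(2\varrho)$. In an episode with $y_k(e)\ge1/\varrho$, we have $\hat c_k(e)\le cI_k(e)/(x+g)$. Convexity in $c$ and the inequality $e^z\le1/(1-z)$ give
$$\mathbb E_ke^{g\hat c_k(e)}\le1+xc\big(e^{g/(x+g)}-1\big)\le1+gc.$$
By Lemma 13, with probability at least $1-e^{-\iota}$, the sum of $\hat c_k(e)-c_k(e)$ over these episodes is at most $2\varrho\iota/\lambda$.

At most $\log_2R+2$ powers of two can occur in $[\rho_K(e),2\rho_K(e))$. Take a union bound over them. For the one that occurs, every episode is included, so
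$$\sum_k\big(\hat c_k(e)-c_k(e)\big)\le\frac{4\iota\rho_K(e)}\lambda=\frac{\rho_K(e)}{2\eta}.$$
The right side of (9) is thus at most $\sum_k\langle y,c_k\rangle+2n\iota/\eta$.

The total failure probability is at most $n(\log_2R+3)e^{-\iota}\le\delta$. Passing from $\Omega'$ to $\Omega$ costs at most one, and $3n\iota/\eta=24n\iota^2/\lambda$. ∎

### B.4 Proof of Theorem 10

Define $\chi'$ and $\zeta$ as in Appendix A.4, now with
$$H=\min\big\{W^{1/(2+\chi')},\ (W/n)^{1/(2+\gamma)},\ \bar T\big\},\qquad B=\sqrt{WH^{\chi'}}+\sqrt{nWH^\gamma}.$$
The inequalities (4) still hold, and $nH^{1+\gamma}\le B$. Moreover, $\min\{DK,B\}\le\mathcal R_{\chi'}(1)+\mathcal R_\gamma(n)$, and $\mathcal R_0(1)\le\mathcal R_\gamma(n)$.

If $B\ge DK/2$, run $\pi^f$ as before. Otherwise, Lemma 4 applies with $K\varepsilon\le3B$. Take
$$\lambda=\min\Big\{\frac1{16\Lambda H},\ \sqrt{\frac n{\Lambda W}}\Big\}.$$
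By Lemmas 4, 7, 8 and 9, with probability at least $1-\delta$,
$$\sum_k\langle w_{p_k},c_k\rangle-\sum_kJ^{\pi^\star}_{c_k}(s_0)\le3B+(4\zeta+16\lambda\Lambda)W+\frac{24n\iota^2}\lambda+1=\tilde O(B).$$
Lemma 3 gives the high-probability bound.

For the expected bound, take $\delta=1/(3HK)$. The left side above never exceeds $HK$ when $\zeta=0$, so the failure event contributes at most one. ∎

### B.5 Proof of Theorem 11

Put $p=T/L$ and $\nu=D/(2L)$. The states are $s_0$, $f$, and $(i,j)$ for $i\in[N]$ and $0\le j\le r$. Every state has the action *quit* of Appendix A.5. The other actions are as follows.

- At $s_0$, action $i$ creates one task $(i,r)$ with probability $p$, and none otherwise.
- At $(i,j)$ with $j\ge1$, *work* creates one task $(i,j-1)$ with probability $1/L$. Otherwise it creates zero or two copies of $(i,j)$, with equal probability.
- At $(i,0)$, *work* finishes with probability $1/L$ and otherwise stays.

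Apart from quitting, only working at $(i,0)$ has a cost. The adversary draws $i^\star$ uniformly from $[N]$. In each episode, this cost is an independent Bernoulli variable with mean $\nu_i=\nu+\epsilon\,\mathbb I\{i\ne i^\star\}$, where $\epsilon\le\nu$.

Under always working, a task $(i,j)$ with $j\ge1$ takes $L$ steps at level $j$ and sends one task to level $j-1$, both in expectation. The stated parameters follow. Any learner's tree is obtained from the tree of always working by replacing subtrees with geometric paths. By (2), its size has polynomial second moment.

**Cost of an arm.** Give each pending task of arm $i$ the value $L\nu_i\le D$, and each task at $f$ the value $D$. Costs are revealed only after the episode, so we may replace them by their means. The cost paid plus the value pending is unchanged in expectation by working, and it does not decrease in expectation by quitting.

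By optional stopping, choosing arm $i$ costs at least $pL\nu_i=T\nu_i$ in expectation. Quitting at $s_0$ costs $D\ge T(\nu+\epsilon)$. Always working on arm $i^\star$ costs exactly $T\nu$.

Let $K_i$ count the episodes in which arm $i$ is chosen, and let $\mathbb E^i$ denote expectation given $i^\star=i$. Then
$$\mathbb E[R_K]\ge T\epsilon\Big(K-\frac1N\sum_i\mathbb E^iK_i\Big).\tag{10}$$

**Chance of an observation.** Let $x_j$ be the probability that always working from $(i,j)$ reaches $(i,0)$. No other behaviour makes this more likely. We have $x_0=1$ and
$$x_j=\frac{x_{j-1}}L+\Big(1-\frac1L\Big)\Big(x_j-\frac{x_j^2}2\Big).$$
Rearranging gives $x_{j-1}=x_j+\frac{L-1}2x_j^2\ge\frac L2x_j^2$. Hence $x_r\le(2/L)^\gamma\le2L^{-\gamma}$.

**Information.** Let $P^i$ be the law of the learner's observations given $i^\star=i$. Let $P^0$ be their law when all arms have mean $\nu+\epsilon$. Each observation of arm $i$ contributes at most $\epsilon^2/(\nu(1-\nu))\le2\epsilon^2/\nu$ to the relative entropy. By the chain rule,
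$$\mathrm{KL}(P^0\,\|\,P^i)\le\frac{2px_r\epsilon^2}\nu\,\mathbb E^0K_i.$$
The inequalities of Pinsker and Cauchy–Schwarz give
$$\frac1N\sum_i\mathbb E^iK_i\le\frac KN+K\epsilon\sqrt{\frac{px_rK}{\nu N}}.$$
Take $\epsilon=\min\big\{\nu,\ \frac14\sqrt{\nu N/(px_rK)}\big\}$. The right side is then at most $3K/4$. By (10),
$$\mathbb E[R_K]\ge\frac{TK\epsilon}4=\min\Big\{\frac W{8L},\ \frac1{16}\sqrt{\frac{NW}{2x_r}}\Big\}\ge\min\Big\{\frac W{8L},\ \frac{\sqrt{NWL^\gamma}}{32}\Big\}.\qquad∎$$

### B.6 Proof of Theorem 12

Let $m=\lceil\log_2(4K)\rceil$. The task types are $b_1,\dots,b_{m+1}$ and $o$, and an episode starts with $b_1$.

- For $j\le m$, put $\epsilon_j=2^{-j}/(2m)$. With probability $1-\epsilon_j$, working on $b_j$ inserts a task $o$ beneath it. Otherwise a fair coin decides whether $b_j$ becomes $b_{j+1}$ or finishes and returns $0$.
- The task $b_{m+1}$ has two work actions. Each finishes and returns $0$ with probability $2^{-m}$, and otherwise stays.
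- Every $b_j$ has an action *abort*, which finishes in one step and returns $1$.
- The task $o$ finishes in one step and passes on the bit it received.

Aborting costs one, and so does a task $o$ that receives the bit $1$. One of the two work actions at $b_{m+1}$, chosen uniformly in advance, costs one. Everything else is free.

Then $D=1$ and the optimal cost is zero. Every policy has expected length at most $1+\sum_{j\le m}2^{1-j}\cdot2/\epsilon_j=1+8m^2$.

With probability at least $1-K2^{-m}\ge3/4$, the learner has not reached $b_{m+1}$ before a given episode. In that case the costly action is still uniform given her observations.

Draw in advance the number of tasks $o$ that each $b_j$ would insert in this episode. With probability at least $1-\sum_j2^j\epsilon_j=1/2$, this number is at least $2^j$ for every $j$. Condition on such numbers and on the learner's randomness, and follow the path on which every coin moves to the next level.

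- Suppose she aborts at some $b_j$ with $j\le m$. She reaches that point with probability $2^{1-j}$ and then pays at least $2^{j-1}$.
- Otherwise she reaches $b_{m+1}$ with probability $2^{-m}$. There, aborting costs at least $2^m$. A work step costs $1/2$ on average and finishes with probability $2^{-m}$. Her expected remaining cost is therefore at least $2^{m-1}$.

Each episode thus costs at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$ in expectation. ∎

## Appendix C. Standard inequalities

**Lemma 13** (Markov's inequality for exponential supermartingales). *If $Z_k$ is determined by the end of episode $k$ and $\mathbb E_ke^{Z_k}\le1$, then $\Pr(\sum_kZ_k>t)\le e^{-t}$.*

**Lemma 14** (OMD). *Let $\Omega\subset\mathbb R^\Gamma_{\ge0}$ be compact and convex. Let $y_1=\arg\min_\Omega\psi$ and $y_{k+1}=\arg\min_{y\in\Omega}\langle y,\ell_k\rangle+D_\psi(y,y_k)$. The following hold for every $y\in\Omega$.*

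*(a) If $\psi(y)=\frac1\eta\sum_ey(e)\ln y(e)$, $\eta\le1/2$ and $\ell_k\in[0,1]^\Gamma$, then*
$$\sum_k\langle y_k-y,\ell_k\rangle\le2\big(\psi(y)-\psi(y_1)\big)+2\eta\sum_k\langle y,\ell_k\rangle.$$

*(b) If $\psi(y)=-\frac1\eta\sum_e\ln y(e)$, the points of $\Omega$ are strictly positive, and $\eta y_k(e)\ell_k(e)\ge-1/2$ for all $k$ and $e$, then*
$$\sum_k\langle y_k-y,\ell_k\rangle\le\psi(y)-\psi(y_1)+\eta\sum_{k,e}y_k(e)^2\ell_k(e)^2.$$

*Proof.* The three-point inequality bounds the regret by
$$\psi(y)-\psi(y_1)+\sum_k\sup_{y'\ge0}\big\{\langle y_k-y',\ell_k\rangle-D_\psi(y',y_k)\big\}.$$
In (a), the supremum is at most $\eta\langle y_k,\ell_k\rangle$, and we rearrange. In (b), it equals $\frac1\eta\sum_e(z_e-\ln(1+z_e))$ with $z_e=\eta y_k(e)\ell_k(e)$. Finally, $z-\ln(1+z)\le z^2$ for $z\ge-1/2$. ∎

**Lemma 15** (Burkholder–Rosenthal). *There is an absolute constant $C$ such that every martingale difference sequence $(d_k)$ satisfies*
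$$\mathbb E\Big(\sum_kd_k\Big)^4\le C\,\mathbb E\Big(\sum_k\mathbb E_kd_k^2\Big)^2+C\sum_k\mathbb Ed_k^4.$$
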